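# Interpretable Sentencing Prediction from Saturated Observations: A Fourth-Root Cost Law under Randomized SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage algorithm of Dai, Zheng, Wang and Guo learns an expanded linear sentencing model, with a regret guarantee, and then returns to the legal weights, without one. We determine to leading order the exponent in the worst-case cost of obtaining accurate legal weights. Let the model have $m_1$ multiplicative and $m_2$ additive factors, and assume the randomized Strong Exponential Time Hypothesis (SETH). If an algorithm finds weights with mean-square prediction error $\epsilon$ in time $m_2^A\epsilon^{-\lambda}$ for every Gaussian noise variance up to 25, then $\lambda\ge m_1/4$. If it handles only variance 25, then $\lambda\ge m_1/4-A/2$. Conversely, for bounded features and weights with positive multipliers, a grid of gradient recursions attains $A=4$ and $\lambda=m_1/4+5/2$. It also recovers the regret rate of the expanded predictor without excitation. The expanded predictor itself needs only $\lambda=2$. The gap is caused by saturation: at variance 25, an exponent independent of $m_1$ suffices when the unclipped sentences are uniformly bounded.

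## I. Introduction

A court needs to know why a sentence is predicted, as well as how long it is. Mechanism models meet this need by attaching a weight to each circumstance named in the law. They are nonlinear in these weights, and their outputs are clipped to the statutory range. This paper asks whether their prediction guarantees survive when the predictor must be expressed through the legal weights. Two lines of earlier work bear on the question.

First, adaptive algorithms have been developed for saturated sentencing models. The basic model comes from [2], and [3] analyzed Newton-type identification without persistent excitation. A product over primary factors was added in [4]. Dai, Zheng, Wang and Guo [1] expand this product into a linear regression. Their adaptive stochastic gradient (ASG) predictor has accumulated regret $o(n^{1/2}\log^{\alpha/2}n)$, where $\alpha>1$. They then read legal weights off the expanded estimate and refine them by Adam, leaving global convergence of this second stage open. Since then, [5] has extended the regret bound to losses satisfying a weak convexity condition. Sublinear regret in the original parameters of general nonlinear models is proved in [6], given a nearly global least-squares minimizer at every step.

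Second, learning theory has shown that returning a member of the model class can be harder than predicting well [7]. Parameterized versions of this difficulty are studied in [8] and, for ReLU networks, in [9]. In optimization, a single nonconvex quadratic term already causes NP-hardness [10], [11], while a few such terms can be handled by a grid [12]. These results do not give the cost of fitting a correctly specified sentencing model to noisy cases, and we know of no earlier lower bound for that problem.

Our contributions are the following.

- Under randomized SETH, fitting the legal weights to error $\epsilon$ in time $m_2^A\epsilon^{-\lambda}$ requires $\lambda\ge m_1/4$ if all Gaussian noise variances up to 25 are allowed. With the noise $N(0,25)$ and the range $[6,36]$ used in [1], it requires $\lambda\ge m_1/4-A/2$. The same bounds apply to minimizing the relative absolute error used in the second stage of [1].
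- For bounded features and weights with positive multipliers, we give a randomized algorithm with $\lambda=m_1/4+5/2$. Its online form uses legal weights at every step and has regret $O(\sqrt{n\log n})$ almost surely, without excitation.
- With noise $N(0,25)$ and uniformly bounded unclipped sentences, we show that exponent 8 suffices for every $m_1$.

Section II describes the model, and Section III gives the algorithm. Section IV states the results. Section V constructs the hard instances, and Section VI concludes. The remaining proofs are in the Appendix.

## II. The Sentencing Model and Its Mechanistic Predictors

A case is a vector $X=(a,x^{(1)},x^{(2)},v,u)$. It lists the starting point, two victim counts, $m_1\ge1$ primary factors and $m_2\ge1$ other factors. The legal weights are $\Theta=(\pi,\omega)$, where $\pi=(b,c,p_1,\dots,p_{m_1})$ and $\omega=(e,q_1,\dots,q_{m_2})$. The mechanism model of [1] is

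$$z_{k+1}=S_k\big(F(\Theta^*,X_k)+w_{k+1}\big),\qquad F(\Theta,X)=H(\pi,X)J(\omega,X),\tag{1}$$

$$H=(a+bx^{(1)}+cx^{(2)})\prod_{i=1}^{m_1}(1+p_iv^{(i)}),\qquad J=1+e+\sum_{j=1}^{m_2}q_ju^{(j)}.\tag{2}$$

Here $S_k$ clips to the statutory range $[L_k,N_k]$, and $w_{k+1}$ is noise. We call $F$ the *unclipped sentence*. Multiplying out (2) gives $F=\phi(X)^T\theta$ in dimension $2^{m_1}(3+3m_2)$. The ASG algorithm estimates $\theta$ as a free vector.

Let $\{\mathcal F_k\}$ be the underlying filtration, and put $G_k(x)=E[S_k(x+w_{k+1})\mid\mathcal F_k]$. As in [1], the regret of a prediction $\hat z_{k+1}$ is

$$R_k=\big[G_k(F(\Theta^*,X_k))-\hat z_{k+1}\big]^2.\tag{3}$$

A predictor is *mechanistic* if $\hat z_{k+1}=G_k(F(\hat\Theta_k,X_k))$, where $\hat\Theta_k$ is chosen before $X_k$ is seen.

**Remark 1.** A good expanded estimate need not yield good weights. Take $m_1=2$, $p_1=p_2=-1/2$ and $e=0$. Suppose that $x$ and $u$ vanish and that the two primary factors always occur together. Started at zero, the relevant block of the ASG estimate always has the form $(t,s,s,s)$. It predicts perfectly when $t=1$ and $s=-1/4$. The read-out rule of [1] then gives $\hat p_1=\hat p_2=-1/4$, and hence the multiplier $9/16$ instead of $1/4$. Our lower bound applies to every replacement for this rule.

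**Remark 2.** The hybrid model of [1] replaces $e$ by a neural network fed with additional features. When those features are the same in all cases, the hybrid model is exactly (1). Our lower bounds therefore cover it as well.

## III. A Grid-Based Gradient Algorithm

### A. Notations and Assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and put $d=m_1+2$. Unless stated otherwise, $C$ denotes a constant depending only on $m_1$ and on a known bound $B\ge1$. In particular, $C$ may contain the factor $2^{m_1}$.

**Assumption 1.** The case $X_k$ is $\mathcal F_k$-measurable, with $a_k\in[1,B]$, $x_k^{(i)}\in[0,B]$ and $v_k^{(i)},u_k^{(j)}\in[0,1]$. Moreover $\Theta^*\in\Pi\times\Omega$, where

$$\Pi=\{\pi:\ b,c\in[0,B],\ 1+p_i\in[1/B,B]\},\qquad\Omega=[-B,B]^{m_2+1}.$$

**Assumption 2.** The thresholds are $\mathcal F_k$-measurable, with $-B\le L_k<N_k\le B$. The noise $w_{k+1}$ is $\mathcal F_{k+1}$-measurable, with $E[w_{k+1}^2\mid\mathcal F_k]\le B^2$. The function $G_k$ is known.

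The function $G_k$ is a primitive of $g_k(t)=P(L_k<t+w_{k+1}<N_k\mid\mathcal F_k)$. On this event $|t|\le B+|w_{k+1}|$. Therefore

$$0\le g_k(t)\le1,\qquad t^2g_k(t)\le4B^2.\tag{4}$$

**Remark 3.** Our benchmark is the finite-horizon form of ASG,

$$\theta_{k+1}=\theta_k+n^{-1/2}\phi(X_k)\big[z_{k+1}-G_k(\phi(X_k)^T\theta_k)\big],\qquad\theta_0=0.$$

Its analysis is standard [1], [13]. Since $G_k$ is nondecreasing and 1-Lipschitz,

$$E\|\theta-\theta_{k+1}\|^2\le E\|\theta-\theta_k\|^2-2n^{-1/2}ER_k+Cm_2/n.$$

As $\|\theta\|^2\le Cm_2$, the expanded predictor achieves

$$E\sum_{k<n}R_k\le Cm_2\sqrt n\quad\text{with } Cm_2n\text{ operations in total}.\tag{5}$$

### B. The Algorithm

**Algorithm 1.** The inputs are a horizon $n$ and an accuracy $\epsilon\in(0,1]$.

1. Put $h=(\epsilon/(160B^2))^{1/4}$ and $\mu=(m_2n)^{-1/2}$. Cut $\Pi$ into $K=\lceil dB^2/h\rceil^d$ closed boxes $\Pi_\iota$ with sides at most $h/(dB)$. Choose any $\Theta_0^\iota\in\Pi_\iota\times\Omega$, and set $\rho_0^\iota=1/K$.
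2. At time $k$, draw an index $I_k$ from the distribution $\rho_k$, using randomness independent of the data sequence. Announce $\hat\Theta_k=\Theta_k^{I_k}$.
3. After observing $X_k$ and $z_{k+1}$, compute $\hat z_{k+1}^\iota=G_k(F(\Theta_k^\iota,X_k))$ for every $\iota$, and update

$$\Theta_{k+1}^\iota=\operatorname{Proj}_{\Pi_\iota\times\Omega}\Big[\Theta_k^\iota+\mu(z_{k+1}-\hat z_{k+1}^\iota)\nabla_\Theta F(\Theta_k^\iota,X_k)\Big],\tag{6}$$

$$\rho_{k+1}^\iota\propto\rho_k^\iota\exp\Big(-\sqrt{\tfrac{8\log K}{n}}\,\frac{(z_{k+1}-\hat z_{k+1}^\iota)^2}{4B^2}\Big).\tag{7}$$

**Remark 4.** Freezing $\pi$ at the points of a grid would call for mesh $\epsilon^{1/2}$. Letting $\pi$ move inside each box leaves only a second-order error, so mesh $\epsilon^{1/4}$ is enough. Vavasis [12] uses this principle for quadratic programs. Here the error must also be independent of the size of $F$, which can be of order $m_2$. Lemma 4 obtains this from (4).

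## IV. Prediction and Cost Theory of Mechanistic Predictors

We first show that the regret guarantee of [1] is attainable with legal weights.

**Theorem 1.** Under Assumptions 1–2, Algorithm 1 satisfies

$$\sum_{k<n}R_k\le\epsilon n+Cm_2^{3/2}\sqrt{n\log(2n/\epsilon)}\tag{8}$$

with probability at least $1-1/n$, and also in expectation. Each case takes at most $Cm_2\epsilon^{-(m_1+2)/4}$ arithmetic operations and evaluations of $G_k$ and $\exp$.

**Corollary 1.** Under Assumptions 1–2, restart Algorithm 1 on consecutive blocks of length $2^j$, with $\epsilon=2^{-j/2}$. Then $\sum_{k<n}R_k=O(\sqrt{n\log n})$ almost surely, and case $k$ takes $O(k^{(m_1+2)/8})$ operations.

To show that a cost of this kind is necessary, a small class of data suffices. A *Gaussian instance* has the following properties.

- The cases are i.i.d., their entries $x,v,u$ are binary, and Assumption 1 holds with $B=36$.
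- The true weights satisfy $e^*=0$ and $|p_i^*|,|q_j^*|\le0.03$.
- The statutory range is $[6,36]$.
- The noise is i.i.d. $N(0,\sigma^2)$, independent of the cases, with known $\sigma\in(0,5]$.

Every such instance also satisfies Assumptions 1–3 of [1]. Dropping time indices, define

$$\mathcal R(\Theta)=E\big[G(F(\Theta,X))-G(F(\Theta^*,X))\big]^2,\qquad\mathcal L(\Theta)=E\,\frac{|z-S(F(\Theta,X))|}{z}.$$

The second quantity is the population form of the data-fit term minimized by Adam in [1]. An algorithm *fits* an instance if, given $\epsilon$ and access to samples, it returns $\hat\Theta$ with $\mathcal R(\hat\Theta)\le\epsilon$ with probability at least $2/3$. The returned weights need not lie in $\Pi\times\Omega$.

Time is measured on a randomized random-access machine. The notation $\tilde O$ hides constants and powers of logarithms of $m_2,n,1/\epsilon,1/\sigma$, and both may depend on $m_1$. Real data are read to polylogarithmically many digits. This precision suffices for Algorithm 1, because rounding errors enter the one-step inequalities of its analysis additively.

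For i.i.d. data, a uniformly chosen iterate $\hat\Theta_k$ has expected risk $n^{-1}E\sum_{k<n}R_k$. Apply Theorem 1 with accuracy $\epsilon/6$ and $n=\tilde O(m_2^3\epsilon^{-2})$. By Markov's inequality, all Gaussian instances are fitted in time

$$\tilde O\big(m_2^4\,\epsilon^{-m_1/4-5/2}\big).\tag{9}$$

By (5), an expanded predictor of the same accuracy costs only $\tilde O(m_2^3\epsilon^{-2})$.

We use the randomized forms of the hypotheses of [14]. *Randomized SETH* says that for each $c<1$ there is a $k_0$ such that no bounded-error algorithm decides $k_0$-SAT on $n_0$ variables in time $O(2^{cn_0})$. The weaker *randomized ETH* says this for $k_0=3$ and some $c=c_0>0$.

**Theorem 2.** Assume randomized SETH. Fix $m_1\ge1$ and $A,\lambda\ge0$, and consider an algorithm with running time $\tilde O(m_2^A\epsilon^{-\lambda})$.

(i) If it fits all Gaussian instances with $m_1$ primary factors, then $\lambda\ge m_1/4$.

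(ii) If it fits all those with $\sigma=5$, then $\lambda\ge m_1/4-A/2$.

Both statements remain true when the goal $\mathcal R(\hat\Theta)\le\epsilon$ is replaced by $\mathcal L(\hat\Theta)\le\inf\mathcal L+\epsilon$. Under randomized ETH alone, the bounds hold with $c_0m_1$ in place of $m_1$.

Thus the optimal exponent for $\mathcal R$ in (i) lies in $[m_1/4,\ m_1/4+5/2]$. The online counterpart is as follows.

**Corollary 2.** Assume randomized SETH, and fix $m_1\ge1$, $A,\chi\ge0$ and $0<\gamma\le1/2$. Suppose that a mechanistic predictor processes $n$ cases in time $\tilde O(m_2^An^\chi)$, with

$$E\sum_{k<n}R_k=\tilde O(m_2^An^{1-\gamma})$$

on all Gaussian instances. Then $\chi\ge\gamma m_1/4$. Algorithm 1 meets these requirements with $A=3/2$ and $\chi=1+\gamma(m_1+2)/4$.

For the 13 primary factors of [1] and the regret rate in (5), the optimal time exponent is therefore between $13/8$ and $23/8$. For the expanded predictor it is 1.

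**Remark 5.** Run the two-stage algorithm of [1] with sample size, epoch count and network size polynomial in $m_2/\epsilon$, of a degree independent of $m_1$. By Theorem 2(ii) and Remark 2, under randomized ETH and for large $m_1$, it cannot always reach either goal. Changing the read-out rule, the penalty or the optimizer does not help within such a time budget. This is a worst-case statement in which $m_2$ grows with $1/\epsilon$. It does not concern the particular data set of [1], and it does not exclude convergence without a rate.

The last result identifies the source of the difficulty.

**Theorem 3.** Fix $m_1$ and a known constant $B'$. The Gaussian instances with $\sigma=5$ and $|F(\Theta^*,X)|\le B'$ almost surely can be fitted in time $\tilde O((m_2/\epsilon)^8)$. The hidden constant depends also on $B'$.

So for large $m_1$, the bound in Theorem 2(ii) needs cases whose unclipped sentences lie far outside the statutory range.

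## V. Hard Sentencing Instances

Put $m=m_1$, and let $\Phi$ be a $k_0$-CNF formula without repeated clauses or repeated literals in a clause. After padding, its variables form $m$ blocks of size $\ell$, indexed by $(i,j)$. Set

$$\kappa=\frac1{100m},\qquad\tau=2^{-\ell},\qquad\delta=\frac{\tau^2}{\ell^2},\qquad M=\Big\lceil\frac{\sigma\ell}{\kappa\delta}\Big\rceil.$$

Each primary weight will store one block at resolution of order $\tau$. A quadratic identity will detect invalid encodings at scale about $\tau^2$, and hence at squared error about $\tau^4$. This is the origin of the fourth root.

Splitting variables into blocks is standard in reductions from SETH [15], and storing many bits in one nonconvex variable appears in [11]. Our folding follows the reflection idea of [16]. Identity (15) below is a form of the sawtooth expansion of the square used in [17].

### A. A Constraint System

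For $1\le i\le m$ and $1\le j\le\ell$, introduce real unknowns $P_{ij}$ and $Q_{ij}$ for the positive and negative literal. Introduce also $f_{ij}$ for $0\le j\le\ell$, $r_{ij}$ for $1\le j\le\ell+1$, $\xi_0$, and $t_{ii'}$ for $0\le i<i'\le m$. Write $\xi_i=f_{i0}$ for $i\ge1$, and let $y$ be the vector of all unknowns. The constraints are

$$f_{i,j-1}=P_{ij}-Q_{ij},\qquad f_{ij}=P_{ij}+Q_{ij}-2^{-j},\qquad f_{i\ell}=0,\tag{10}$$

$$2r_{ij}=f_{ij}+r_{i,j+1},\qquad r_{i,\ell+1}=0,\qquad\xi_0=\xi_1+\dots+\xi_m,\tag{11}$$

$$\frac1\kappa\Big(\sum_{i=1}^mt_{0i}-2\sum_{1\le i<i'\le m}t_{ii'}\Big)-2\sum_{i=1}^mr_{i1}=\frac{m(1-\tau^2)}3,\tag{12}$$

$$P_{ij},Q_{ij}\ge0,\qquad\|y\|_\infty\le m,\qquad\text{the literals of each clause sum to at least }\tau,\tag{13}$$

$$t_{ii'}=\kappa\,\xi_i\xi_{i'}.\tag{14}$$

By (10), $4P_{ij}Q_{ij}=(f_{ij}+2^{-j})^2-f_{i,j-1}^2$. By (11), $r_{i1}=\sum_{j=1}^\ell2^{-j}f_{ij}$. Summing over $j$ gives

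$$4\sum_{j=1}^\ell P_{ij}Q_{ij}=-\xi_i^2+2r_{i1}+\frac{1-\tau^2}3.\tag{15}$$

By (11) and (14), the first term of (12) equals $\sum_{i\ge1}\xi_i^2$. Given the other equalities, (12) is therefore equivalent to $\sum_{i,j}P_{ij}Q_{ij}=0$.

A satisfying assignment yields a solution. Start from $f_{i\ell}=0$. For $j=\ell,\dots,1$, give the true literal the value $f_{ij}+2^{-j}$ and the false literal the value 0, and put $f_{i,j-1}=P_{ij}-Q_{ij}$. Induction gives $|f_{ij}|\le2^{-j}-\tau$, so the true literal lies in $[\tau,2^{1-j}]$. Define the other unknowns by (11) and (14). Then (12) and (13) hold.

Write each constraint in (10)–(13) as $T(y)=\beta$ or $T(y)\ge\beta$, with two inequalities per coordinate for the norm bound. Here $|\beta|\le m$, and $T$ is a linear form with integer coefficients of size at most $200m$. Its number of terms is bounded in terms of $m$ and $k_0$. At the solution above, every inequality has $0\le T(y)-\beta\le2m$.

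### B. The Cases

For each unknown, create $200m$ additive factors called *plus copies* and $200m$ called *minus copies*. For each inequality, create $M$ *slack factors*. For a form $T$, let $U(T)$ contain, for each coefficient $s\ne0$, the first $|s|$ copies of that unknown having the sign of $s$.

Let $V\subset\{0,\dots,m\}$, and let $U$ be a set of additive factors. The *ordinary case* $[V,U,\beta]$ has primary factors $V\setminus\{0\}$, additive factors $U$, and $x^{(2)}=0$. If $0\notin V$, it has $x^{(1)}=0$ and $a=21/(1+\kappa\beta)$. If $0\in V$, we use only $\beta=0$, and take $x^{(1)}=1$ and $a=20$. With the notation $1+p_0=(20+b)/21$, an ordinary case has

$$F=\frac{21}{1+\kappa\beta}\prod_{i\in V}(1+p_i)\Big(1+e+\sum_{j\in U}q_j\Big).\tag{16}$$

We use five types of cases.

1. $[\emptyset,\emptyset,0]$, and $[\emptyset,\{j,j'\},0]$ for every plus copy $j$ and minus copy $j'$ of the same unknown.
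2. $[\emptyset,U(T),\beta]$ for every linear equality $T(y)=\beta$.
3. $[\{i\},U(\xi_i),0]$ for $0\le i\le m$, and $[\{i,i'\},U(\xi_i+\xi_{i'}+t_{ii'}),0]$ for $0\le i<i'\le m$.
4. $[\emptyset,U(-T)\cup\{j\},\delta-\beta]$ for every inequality $T(y)\ge\beta$ and each of its slack factors $j$.
5. One *capped case* for every inequality. It has $a=36$ and $x=v=0$, and its additive factors are the $M$ slack factors of that inequality.

The $M$ cases of type 4 belonging to one inequality form a group. Every other case is a group by itself. The number $W$ of groups is polynomial in $\ell$. To draw a case, choose a group uniformly and then a member uniformly.

### C. The True Weights

Suppose that $\Phi$ is satisfiable, and let $y$ be the solution from Section V-A. Put $e^*=c^*=0$ and $1+p_i^*=(1+\kappa\xi_i)^{-1}$ for $0\le i\le m$. Give each plus or minus copy $\pm\kappa$ times the value of its unknown. Give each slack factor the weight $\kappa(T(y)-\beta+\delta)$.

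Then $b^*\in[0,2]$ and $|p_i^*|,|q_j^*|\le0.03$, so this is a Gaussian instance. Substitution in (16), together with $M\kappa\delta\ge\sigma\ell$, gives

$$F(\Theta^*,X)=21\ \text{ on ordinary cases},\qquad F(\Theta^*,X)\ge36(1+\sigma\ell)\ \text{ on capped cases}.\tag{17}$$

A capped case thus receives the sentence 36, except with probability at most $e^{-\ell^2}$. Up to this error, the data can be generated without knowing the satisfying assignment.

## VI. Conclusion

Under Assumptions 1–2, the regret rate of the expanded ASG predictor can be achieved with legal weights. Under randomized SETH, the optimal accuracy exponent for fitting those weights on Gaussian instances is $m_1/4+O(1)$, while exponent 2 suffices for prediction alone. At a noise level of $\sigma=5$, this growth with $m_1$ disappears when the unclipped sentences are uniformly bounded. The additive constant in the exponent remains open. It would also be useful to find weaker checkable conditions on a collection of cases under which the second stage is provably fast.

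## VII. Appendix

**Lemma 1** ([18], Theorem 2.2). Let $l_k^\iota\in[0,1]$ for $0\le k<n$ and $1\le\iota\le K$. Let $\rho_k$ be the probability vector with $\rho_k^\iota\propto\exp(-\sqrt{8\log K/n}\sum_{j<k}l_j^\iota)$. Then

$$\sum_k\sum_\iota\rho_k^\iota l_k^\iota\le\min_\iota\sum_kl_k^\iota+\sqrt{(n/2)\log K}.$$

**Lemma 2** (Hoeffding–Azuma; see [18], Appendix A). A sum of $n$ martingale differences bounded in absolute value by $D$ exceeds $D\sqrt{2nt}$ with probability at most $e^{-t}$.

**Lemma 3** ([19]). Consider $s$ polynomial inequalities of degree at most $D\ge2$ in $d$ real variables, with integer coefficients of at most $l$ bits. Their feasibility can be decided in time $(sD)^{O(d)}\operatorname{poly}(l)$.

The next lemma replaces convexity in the analysis of (6).

**Lemma 4.** Let Assumptions 1–2 hold. Let $\Theta\in\Pi\times\Omega$ satisfy $\|\pi-\pi^*\|_\infty\le h/(dB)$, where $h\le1/2$. Put $F=F(\Theta,X_k)$, $F^*=F(\Theta^*,X_k)$ and $\psi=G_k(F^*)-G_k(F)$. Then

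$$\psi\,\nabla F^T(\Theta^*-\Theta)\ge\psi^2/4-40B^2h^4.$$

**Proof.** Write $H=\prod_{i=0}^{m_1}H_i$ as the product of its affine factors. Put $s_i=H_i(\pi^*)/H_i(\pi)-1$ and $s=\sum_is_i$. Since $H_0\ge1$ and $H_i\ge1/B$,

$$\sum_i|s_i|\le(2B+m_1B)\|\pi-\pi^*\|_\infty\le h.$$

Let $J^*=J(\omega^*,X_k)$. Differentiating the product gives

$$\nabla F^T(\Theta^*-\Theta)=sF+H(J^*-J)=(1-s)(\varrho F^*-F),\qquad\varrho^{-1}=(1-s)\prod_i(1+s_i).\tag{18}$$

For $|t|\le1/2$ we have $0\le t-\log(1+t)\le t^2$. Applying this to $-s$ and to each $s_i$, and adding, gives $0\le\log\varrho\le2h^2$.

Put $D=(\varrho-1)|F^*|$ and $\Delta=|G_k(\varrho F^*)-G_k(F^*)|$. By (4), $\Delta\le D$, and $\Delta\le4B^2(1-\varrho^{-1})/|F^*|$ when $F^*\ne0$. In all cases, therefore,

$$\Delta^2\le D\Delta\le4B^2(\varrho-1)^2/\varrho\le16B^2\sinh^2(h^2)\le17B^2h^4.$$

If $\psi(\varrho F^*-F)\ge0$, the Lipschitz property of $G_k$ gives

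$$\psi(\varrho F^*-F)\ge|\psi|(|\psi|-\Delta)\ge\psi^2/2-\Delta^2/2.$$

Otherwise $F$ lies between $F^*$ and $\varrho F^*$, because $G_k$ is nondecreasing. Then $|\psi|\le\Delta$, and

$$\psi(\varrho F^*-F)\ge-D\Delta\ge\psi^2/2-3D\Delta/2.$$

The last lower bound thus holds in both cases. Multiply it by $1-s\in[1/2,3/2]$ and use (18). ∎

**Proof of Theorem 1.** Put $\nu_{k+1}=z_{k+1}-G_k(F(\Theta^*,X_k))$ and $\psi_k^\iota=G_k(F(\Theta^*,X_k))-\hat z_{k+1}^\iota$. Both are bounded by $2B$, and $\{\nu_k\}$ is a martingale difference sequence. Let $\circ$ be the index of a box containing $\pi^*$. Put $\tilde\Theta_k=\Theta^*-\Theta_k^\circ$ and $Z_k=\nabla F(\Theta_k^\circ,X_k)^T\tilde\Theta_k$.

On $\Pi\times\Omega$ we have $\|\nabla F\|\le Cm_2$ and $\|\tilde\Theta_k\|^2\le Cm_2$, so $|Z_k|\le Cm_2^{3/2}$. Projection does not increase the distance to $\Theta^*$. Hence

$$\|\tilde\Theta_{k+1}\|^2\le\|\tilde\Theta_k\|^2-2\mu(\psi_k^\circ+\nu_{k+1})Z_k+C\mu^2m_2^2.$$

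Sum over $k$, and apply Lemma 4 with $160B^2h^4=\epsilon$. This gives

$$\sum_k(\psi_k^\circ)^2\le\epsilon n+Cm_2^{3/2}\sqrt n-4\sum_k\nu_{k+1}Z_k.\tag{19}$$

Next apply Lemma 1 to $l_k^\iota=(\psi_k^\iota+\nu_{k+1})^2/(4B^2)$. With $\bar R_k=\sum_\iota\rho_k^\iota(\psi_k^\iota)^2$, we obtain

$$\sum_k\bar R_k\le\sum_k(\psi_k^\circ)^2+C\sqrt{n\log K}+2\sum_k\nu_{k+1}\Big(\psi_k^\circ-\sum_\iota\rho_k^\iota\psi_k^\iota\Big).\tag{20}$$

The last sums in (19) and (20) are martingales with increments bounded by $Cm_2^{3/2}$. Given the data, the variables $R_k-\bar R_k$ are independent, centered and bounded by $4B^2$. Apply Lemma 2 to these three sums with $t=\log(3n)$. Since $K\le C\epsilon^{-d/4}$, this proves (8) with probability at least $1-1/n$.

The exceptional event contributes at most $4B^2$ to the expectation. Finally, each of the $K$ updates costs $Cm_2$ operations. ∎

**Proof of Corollary 1.** By (8), block $j\ge1$ has regret $O(\sqrt{j2^j})$, except with probability $2^{-j}$. Apply the Borel–Cantelli lemma and sum over the blocks that meet $[0,n)$. The cost follows from Theorem 1. ∎

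We now turn to the instances of Section V. In Lemmas 5–6, constants depend only on $m$ and $k_0$, uniformly in $\sigma\in(0,5]$. For $\zeta\in[11,21]$, define

$$\mathcal E_\zeta(\Theta)=E\big[S(F(\Theta,X))-\zeta(X)\big]^2,$$

where $\zeta(X)=\zeta$ on ordinary cases and $\zeta(X)=36$ on capped cases. We *decode* $\Theta$ by declaring variable $(i,j)$ true exactly when the first plus copy of $P_{ij}$ has larger weight than that of $Q_{ij}$.

**Lemma 5.** Let $\ell$ be sufficiently large. If a real parameter vector $\Theta$ has $\mathcal E_\zeta(\Theta)\le\delta^2/W$ for some $\zeta\in[11,21]$, then its decoded assignment satisfies $\Phi$.

**Proof.** Each group has mean squared error at most $\delta^2$. So each single case has squared error at most $M\delta^2=o(1)$. In particular, no ordinary case is clipped, and every capped case has $F\ge36-\delta$.

Multiply $1+e$ and all $q_j$ by $21/\zeta\in[1,2]$. This leaves the decoded assignment unchanged. Afterwards $F=21+O(\delta)$ on types 1–3, and still $F\ge36-\delta$ on type 5. By the Cauchy–Schwarz inequality, the average of $F$ over each group of type 4 is $21+O(\delta)$.

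Define each coordinate of $y$ as the weight of its first plus copy divided by $\kappa$. We read the constraints off (16).

Type 1 shows that $e=O(\delta)$, and that each copy has weight $\pm\kappa$ times its unknown, up to $O(\delta)$. Thus $\sum_{j\in U(T)}q_j=\kappa T(y)+O(\delta)$ for every form that occurs. Type 2 then gives (10)–(12) up to $O(\delta)$.

For an inequality $T(y)\ge\beta$, let $\bar q$ be the average weight of its slack factors. Type 4 gives $\bar q=\kappa(T(y)-\beta)+O(\delta)$. Type 5 gives $e+M\bar q\ge-\delta/36$, so $\bar q\ge-O(\delta)$. Hence (13) holds up to $O(\delta)$. In particular, $y$ is bounded and $1+\kappa\xi_i\in[0.9,1.1]$.

The first cases of type 3 give $1+p_i=(1+\kappa\xi_i)^{-1}+O(\delta)$. The second then give

$$1+\kappa(\xi_i+\xi_{i'}+t_{ii'})=(1+\kappa\xi_i)(1+\kappa\xi_{i'})+O(\delta),$$

which is (14) up to $O(\delta)$.

Since $y$ is bounded, the derivation of (15) now holds with error $O(\ell\delta)$. Summing over $i$ and using (11), (12) and (14) gives $\sum_{i,j}P_{ij}Q_{ij}=O(\ell\delta)$. Each term is at least $-O(\delta)$, by the approximate form of (13). For large $\ell$, therefore,

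$$P_{ij}Q_{ij}\le O(\ell\delta)=O(\tau^2/\ell)<\tau^2/(4k_0^2)\quad\text{for all }i,j.$$

The literals of any clause sum to at least $\tau-O(\delta)\ge\tau/2$. One of them has value at least $\tau/(2k_0)$, and its complement has a strictly smaller value. Decoding makes this literal true. ∎

**Lemma 6.** For the instance of Section V-C, there is a $\zeta\in[11,21]$ such that, for every real $\Theta$,

$$\mathcal E_{21}(\Theta)\le C\big(\mathcal R(\Theta)+e^{-\ell^2}\big),\qquad\mathcal E_\zeta(\Theta)\le C\big(\mathcal L(\Theta)-\inf\mathcal L+e^{-\ell^2}\big).$$

**Proof.** By symmetry $G(21)=21$. On $[6,36]$ we have $G'\ge P(0<w<15)>0.49$. Hence $|G(x)-21|\ge0.49|S(x)-21|$ for all $x$. Considering the event $w\le0$ gives $36-G(x)\ge(36-S(x))/2$. On capped cases, (17) gives $36-G(F(\Theta^*,X))\le30e^{-\ell^2}$. These facts prove the first inequality.

For the second, let $z=S(21+w)$ and $\Lambda(t)=E[|z-t|/z]$. Let $\varphi_\sigma$ be the density of $w$. The function $\Lambda$ is convex, and on $(6,36)$,

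$$\Lambda'(t)=E[z^{-1}\operatorname{sgn}(t-z)],\qquad\Lambda''(t)=2\varphi_\sigma(t-21)/t.$$

Symmetry of $z$ about 21 gives $\Lambda'(21)>0$. Also $\Lambda'(21-2\sigma)\le0.03/6-0.97/36<0$. So the minimizer $\zeta$ lies in $[21-2\sigma,21]$.

On $(\zeta-\sigma,\zeta+\sigma)\subset(6,36)$ we have $\Lambda''\ge c_1/\sigma$, with an absolute constant $c_1>0$. By convexity,

$$|\Lambda'(t)|\ge c_1\min\{|t-\zeta|/\sigma,1\}\ge c_1|t-\zeta|/30\quad\text{on }(6,36).$$

Thus $\Lambda(t)-\Lambda(\zeta)\ge c_1(t-\zeta)^2/60$ on $[6,36]$. On a capped case, a prediction $t\in[6,36]$ has loss at least $(1-e^{-\ell^2})(36-t)/36\ge(36-t)^2/2160$.

Let $\Theta^\circ$ be obtained from $\Theta^*$ by multiplying $1+e^*$ and all $q_j^*$ by $\zeta/21$. It predicts $\zeta$ on ordinary cases. Since $(1-2\sigma/21)(1+\sigma\ell)\ge1$, it predicts 36 on capped cases, with loss at most $5e^{-\ell^2}$. Consequently

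$$\mathcal L(\Theta)-\inf\mathcal L\ge\mathcal L(\Theta)-\mathcal L(\Theta^\circ)\ge\mathcal E_\zeta(\Theta)/C-5e^{-\ell^2}.\qquad∎$$

**Proof of Theorem 2.** Fix $k_0$, and let $\Phi$ have $n_0=m\ell$ variables, with $\ell$ large. Take $\sigma=\kappa\delta/\ell$ for (i), and $\sigma=5$ for (ii). Put

$$\epsilon=\frac{\delta^2}{\ell W}=\frac{2^{-4\ell}}{\ell^5W}.$$

Run the algorithm on cases drawn as in Section V-B. Give an ordinary case the sentence $S(21+w)$, and a capped case the sentence 36. Any entry of a sample can be produced in time $\operatorname{poly}(\ell)$, with the rounded Gaussian sampled to total variation error $e^{-\ell^2}$. Stop the run at its time bound, decode the output, and accept only if the resulting assignment satisfies $\Phi$. An unsatisfiable formula is never accepted.

Suppose that $\Phi$ is satisfiable. The run reads at most $2^{O(\ell)}$ samples. By (17), their joint law is within total variation distance $2^{O(\ell)}e^{-\ell^2}=o(1)$ of that of the Gaussian instance in Section V-C. With probability at least $2/3-o(1)$, the output therefore meets its goal for that instance. For either goal, Lemma 6 gives some $\zeta\in[11,21]$ with

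$$\mathcal E_\zeta(\hat\Theta)\le C(\epsilon+e^{-\ell^2})\le\delta^2/W.$$

By Lemma 5, the formula is accepted. Repeating the run makes the error probability smaller than $1/3$.

In (i) we have $M=1$ and $m_2\le\operatorname{poly}(\ell)$. The total time is $2^{4\lambda n_0/m}\operatorname{poly}(n_0)$. In (ii) we have $m_2\le2^{2\ell}\operatorname{poly}(\ell)$. The total time is $2^{(2A+4\lambda)n_0/m}\operatorname{poly}(n_0)$.

Neither exponential rate depends on $k_0$. Randomized SETH therefore forces $4\lambda\ge m$ in (i), and $2A+4\lambda\ge m$ in (ii). Taking $k_0=3$ gives the statements under randomized ETH. ∎

**Proof of Corollary 2.** Choose $n=\tilde O((m_2^A/\epsilon)^{1/\gamma})$ so that the expected average regret is at most $\epsilon/3$. Return a uniformly chosen $\hat\Theta_k$. Since $\hat\Theta_k$ is independent of $X_k$, its expected risk is at most $\epsilon/3$, and Markov's inequality shows that this procedure fits the instance. Its time is $\tilde O(m_2^{A+A\chi/\gamma}\epsilon^{-\chi/\gamma})$. Theorem 2(i) gives $\chi/\gamma\ge m_1/4$. For the upper bound, take $\epsilon=n^{-\gamma}$ in Theorem 1. ∎

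**Proof of Theorem 3.** Constants may now depend on $B'$. It suffices to reach risk $C\epsilon$ for all sufficiently small $\epsilon$, and then rescale $\epsilon$.

Run the recursion of Remark 3 on $Cm_2^2\epsilon^{-2}$ cases, and choose an iterate $\hat\theta$ uniformly. Let $f(X)$ be $\phi(X)^T\hat\theta$ clipped to $[-B',B']$. On this interval $G'$ is bounded below by a positive constant. By (5) and Markov's inequality, with probability at least 0.9,

$$E_X[f(X)-F(\Theta^*,X)]^2\le\epsilon.$$

Fix such an $f$. For $\pi\in\Pi$ and arbitrary $\omega$, define

$$Y(\Theta)=E_X\big[f(X)/H(\pi,X)-J(\omega,X)\big]^2+\epsilon\|\omega\|^2/m_2.$$

Since $1/C\le H\le C$ and $G$ is 1-Lipschitz,

$$Y(\Theta^*)\le C\epsilon,\qquad\mathcal R(\Theta)\le C(\epsilon+Y(\Theta)).\tag{21}$$

Let $Y_n$ be the empirical version of $Y$ on $n=\lceil C(m_2/\epsilon)^6\rceil$ fresh cases. The set $\mathcal K=\Pi\times\{\|\omega\|^2\le m_2/\epsilon\}$ contains $\Theta^*$. On $\mathcal K$, the squared term and its Lipschitz constant in $\Theta$ are at most $Cm_2^2/\epsilon$. Apply Lemma 2 on a net of mesh $\epsilon^2/(Cm_2^2)$, whose log-cardinality is $O(m_2\log(m_2/\epsilon))$. This gives $\sup_{\mathcal K}|Y_n-Y|\le\epsilon$ with probability at least 0.9.

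Every affine factor $H_i$ of $H$ lies in $[1/B,3B^2]$. Truncate the series

$$\frac1{H_i}=\frac1{3B^2}\sum_{r\ge0}\Big(1-\frac{H_i}{3B^2}\Big)^r,$$

and multiply over $i$. This approximates $f/H$ within $\epsilon$ on $\Pi$ by a polynomial in $\pi$ of degree $O(\log(1/\epsilon))$, whose coefficients may be rounded to $O(\log(1/\epsilon))$ bits. Let $\hat Y$ be $Y_n$ with this replacement. Then $\hat Y\le2Y_n+2\epsilon^2$ and $Y_n\le2\hat Y+2\epsilon^2$.

Minimizing $\hat Y$ over $\omega$ is a ridge regression whose design matrix does not depend on $\pi$. Hence $\min_\omega\hat Y$ is a polynomial in the $d$ variables $\pi$, of degree $O(\log(1/\epsilon))$. It has polylogarithmically many coefficients. Forming and solving the normal equations computes them in time $\tilde O(nm_2^2)$.

Round these coefficients to polylogarithmically many bits. Use Lemma 3 to bisect first on the minimum value and then on the coordinates. In polylogarithmic time this gives a nearly optimal $\hat\pi\in\Pi$. With its ridge solution $\hat\omega$, we obtain $\hat Y(\hat\Theta)\le\min\hat Y+\epsilon$.

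Comparison with $\Theta^*$ gives $Y_n(\hat\Theta)\le C\epsilon\le1$. The ridge term then forces $\hat\Theta\in\mathcal K$, so $Y(\hat\Theta)\le C\epsilon$. By (21), $\mathcal R(\hat\Theta)\le C\epsilon$. The success probability is at least 0.8, and the total time is $\tilde O((m_2/\epsilon)^8)$. ∎
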